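# Feedback Equilibrium Seeking in Finite Dimension: A Square-Root Law for the Optimal Tracking Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback equilibrium seeking controllers follow the moving solution of a generalized equation by running a solver against a physical plant. If the solver contracts at rate $c_T$, their tracking error is proportional to $K=1/(1-c_T)$. We determine the smallest error that any deterministic sampled-data controller can guarantee under the same hypotheses. With $n$ inputs, $K$ is replaced by $\min\{K,\sqrt{nK}\}$, and a settling time of the plant is added to the sampling period. The controller that attains this gain is input-to-state stable, treats the solver as a black box, and needs no bound on the speed of the disturbance. For $n\ge3$ and $K\ge400$, a lower bound matches the gain in all parameters up to a universal factor. As a consequence, we obtain the minimax tracking error of time-varying strongly convex optimization with gradient feedback.

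## I. Introduction

The efficient operating point of a power grid, a building or a group of competing agents moves with disturbances that are not measured. Feedback optimization follows this point by placing an optimization algorithm in the control loop [3]. Belgioioso et al. [1], [2] extended the approach to generalized equations (GEs) and to sampled data, under the name *feedback equilibrium seeking* (FES). They proved that an exponentially stable plant and a linearly convergent algorithm, suitably tuned, form an input-to-state stable (ISS) loop. Later work has studied the timescale separation that such loops require [4], [5].

The performance of the loop is measured by its tracking gain, the asymptotic error per unit speed of the disturbance. In [1] this gain is at least of order $K=1/(1-c_T)$, where $c_T$ is the contraction factor of the algorithm. For gradient descent, $K$ is of the order of the condition number. For pseudo-gradient play, it is of the order of its square. This paper asks how much of that gain is forced by the information available to the controller.

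The same linear dependence is standard in time-varying optimization [6], [7]. Madden, Becker and Dall'Anese [8] showed that it is tight for online gradient descent, and proved a lower bound proportional to the square root of the condition number. They attain this bound by running accelerated iterations on a cost frozen at an earlier time. A feedback controller cannot do so, because it only measures the present plant. Drifting affine maps under stochastic noise are treated in [9].

For a *fixed* solution, cutting-plane methods [10] find the fixed point of a contraction with a number of evaluations that is linear in $n$ and logarithmic in $K$ [11]. Low-regret cutting planes [12] also concern a fixed target. Bisection against a moving scalar is studied in [13]. Convex body chasing [14], [15] allows motion in $\mathbb R^n$, but it bounds the total movement of the player and not the distance to a hidden point. To our knowledge, none of these results determines the optimal tracking gain, even without plant dynamics.

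This paper makes three contributions.

1. We construct an ISS controller, under the hypotheses of [1], whose gain with respect to the motion of the solution is proportional to $\min\{K,\sqrt{nK}\}$.
2. We prove a matching lower bound for all deterministic sampled-data controllers, including those that know the plant model. The bound also matches the dependence on the sampling period and on the plant constants.
3. We deduce the minimax error of time-varying strongly convex optimization, and improved tracking bounds for games and for sublinearly convergent algorithms.

The controller builds on the center-of-gravity method [10], soft cuts as in probabilistic bisection [16], and priors over sequences of targets as used in online learning [17]. The lower bound adapts the coordinate-by-coordinate adversary of [14].

*Notation:* $\|\cdot\|$ is the Euclidean norm, $\mathbb B(o,\rho)$ is a closed ball, and $\operatorname{proj}$ is the Euclidean projection. We write $(r)_+=\max\{r,0\}$, and $\log$ is the natural logarithm. The Gaussian law is $\mathsf N(m,\Sigma)$, and $\mathrm{KL}$ is relative entropy. The letter $C$ denotes universal constants, which may change from line to line.

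## II. Problem Setting

We consider the plant
$$\dot x=f(x,u,w),\qquad y=g(x,w). \tag{1}$$
The input lies in a closed convex set $\mathcal U\subseteq\mathbb R^n$. The disturbance $w$ is an unmeasured Lipschitz signal with values in a compact set $\mathcal W$. We write $z=\operatorname{ess\,sup}_t\|\dot w(t)\|$. The following hypotheses are those of [1].

**Assumption 1.** The map $f$ is locally Lipschitz, and $g$ is $\ell_g$-Lipschitz in $x$. There is a continuous steady-state map $x_{\rm ss}(u,w)$ that is $\ell_x$-Lipschitz in $u$. There are a $C^1$ function $V$, constants $\alpha_1,\alpha_2,\mu>0$, and a continuous nondecreasing function $\sigma_c$ with $\sigma_c(0)=0$, such that
$$\alpha_1\|x-x_{\rm ss}(u,w)\|^2\le V(x,u,w)\le\alpha_2\|x-x_{\rm ss}(u,w)\|^2,$$
and $\dot V\le-\mu V+\sigma_c(\|\dot w\|)$ along (1) whenever $u$ is constant. $\square$

Let $h(u,w)=g(x_{\rm ss}(u,w),w)$. The desired input solves the GE
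$$0\in F(u,h(u,w))+\mathcal B(u). \tag{2}$$

**Assumption 2.** For each $w\in\mathcal W$, (2) has a unique solution $u^*(w)\in\mathcal U$. The map $u^*$ is $\ell_*$-Lipschitz. $\square$

**Assumption 3.** The controller can evaluate a map $T(u,y)$ that is $\ell_T$-Lipschitz in $y$. For some $c_T\in(0,1)$ and all $u\in\mathcal U$, $w\in\mathcal W$,
$$\|T(u,h(u,w))-u^*(w)\|\le c_T\|u-u^*(w)\|.\qquad\square$$

A known weighted norm $\|\cdot\|_P$, as in [1], reduces to this case by a change of coordinates. The map $T$ need not be continuous in $u$.

Our results are expressed through
$$K=\frac1{1-c_T},\qquad \chi=\sqrt{\frac{\alpha_2}{\alpha_1}},\qquad \ell=\ell_T\ell_g\ell_x,\qquad \omega(z)=\ell_T\ell_g\sqrt{\frac{\sigma_c(z)}{\mu\alpha_1}} .$$
Here $\chi$ bounds the overshoot of the plant, and $\ell$ is the loop gain. The function $\omega$ bounds the effect on $T$ of the plant lagging behind the disturbance. It can be taken to be zero when $w$ enters only through $g$. Enlarging the constants if necessary, we assume $K\ge2$ and $\ell\ge2$. For a sampling period $\tau>0$, set
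$$\Gamma=\min\{K,\sqrt{nK}\},\qquad \bar\tau=\tau+\frac{\log(\chi\ell K)}{\mu}. \tag{3}$$

A *controller* is any deterministic rule that computes, from $y(0),y(\tau),\dots,y(k\tau)$, an input in $\mathcal U$ to be held on $[k\tau,(k+1)\tau)$. Its *tracking gain* is the smallest $\gamma\in[0,\infty]$ such that
$$\limsup_{t\to\infty}\|u(t)-u^*(w(t))\|\le\gamma z$$
for all initial states and disturbances. Our objective is to minimize this gain.

## III. Control Strategy

### A. A pursuit problem

We first set the plant aside. At step $k$ the controller issues a query $u_k\in\mathcal U$ and receives a reply $r_k\in\mathcal U$. There are hidden targets $a_k\in\mathcal U$ with
$$\|a_{k+1}-a_k\|\le\sigma,\qquad \|r_k-a_k\|\le c_T\|u_k-a_k\|+(1-c_T)\Delta. \tag{4}$$
The controller knows neither the speed $\sigma$ nor the error level $\Delta$. We aim for an error of order
$$\Phi=\Gamma\sigma+\Delta .$$

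The relaxed iteration $u_{k+1}=(1-\varepsilon)u_k+\varepsilon r_k$ of [1] does not achieve this. If $r_k=u_k+(a_k-u_k)/K$ and the target moves along a line, it settles at distance $K\sigma/\varepsilon$.

Each reply defines the function
$$q_k(a)=K\big(\|r_k-a\|^2-c_T\|u_k-a\|^2\big).$$
By (4) and convexity of the square, $q_k(a_k)\le\Delta^2$. Since $q_k(a)-\|a\|^2$ is affine in $a$,
$$q_k\big((1-t)p+ta\big)=(1-t)q_k(p)+t\,q_k(a)-t(1-t)\|a-p\|^2. \tag{5}$$

The design is guided by the following heuristic. A reply separates the query from a target at distance $R$ by a hyperplane, with margin about $R/\sqrt K$. During $n$ queries the target travels a distance $n\sigma$, which amounts to $\sqrt n\,\sigma$ in each of $n$ orthogonal directions. The replies should therefore remain informative as long as $R$ is large compared with $\sqrt{nK}\,\sigma$.

### B. A localization stage

Let $n\le K$. A *stage* with anchor $\hat u\in\mathcal U$ and radius $\rho>0$ uses the set $D=\mathcal U\cap\mathbb B(\hat u,\rho)$ and the parameters
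$$\delta=\frac{\rho}{1000},\quad s=\frac{\delta}{\sqrt K},\quad v=\frac{\delta}{200\,\Gamma},\quad N=\Big\lceil10n\Big(20+\log\frac Kn\Big)\Big\rceil. \tag{6}$$
Since $20+\log r\le20\sqrt r$ for $r\ge1$, we have $N-1\le200\,\Gamma$.

Let $\mathbb P$ be the law of a random walk $X_1,\dots,X_N$ with $X_1\sim\mathsf N(\hat u,\frac{\rho^2}{n}I)$ and independent increments $\mathsf N(0,20v^2I)$. This law is only a computational device, and no statistical assumption is made on the targets. For $k=1,\dots,N$, the stage performs three steps.

1. Compute the mean $b_k$ of $X_k$ under the probability measure proportional to $\exp\big(-\sum_{j<k}L_j(X_j)\big)\,d\mathbb P$.
2. Query $u_k=\operatorname{proj}_D(b_k)$ and receive $r_k$.
3. Define the convex loss
$$L_k(a)=\Big(1-\frac{\langle\theta_k,a-b_k\rangle}{s}\Big)_+,\qquad \theta_k=\frac{r_k-b_k}{\max\{\|r_k-b_k\|,s\}} .$$

A path $p_1,\dots,p_N$ is *admissible* if, for all $k$,
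$$p_k\in D,\qquad \|p_{k+1}-p_k\|\le v,\qquad q_k(p_k)\le\delta^2 .$$
It is a *certificate* if, in addition, $\|p_k-\hat u\|\le\rho/2$ and $\|p_{k+1}-p_k\|\le v/2$ for all $k$. Both sets of paths are compact and convex. The stage *succeeds* if a certificate exists. It then returns the last point of the certificate of least norm.

### C. Epochs

The radius must be matched to the unknown distance to the target. An *epoch* does this, and maps an anchor $\hat u$ to a new anchor $\hat u^+$. It starts with *plain steps*, that is, $u_1=\hat u$ and $u_{k+1}=r_k$.

- If $n>K$, take $\lceil2K\rceil$ plain steps and return the last reply.
- If $n\le K$, take $n$ plain steps and set $M=\max_{k\le n}\|r_k-\hat u\|$. Then run stages with anchor $\hat u$ and radii $M,2M,\dots,2^JM$, where $J=\lceil\log_2(30K/n)\rceil$. Stop at the first success and return its result. If $M=0$ or all stages fail, return $\hat u$.

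An epoch makes at most $N_e$ queries, where $N_e=\lceil2K\rceil$ in the first case and
$$N_e=n+(J+1)N\le Cn\big(1+\log(K/n)\big)^2$$
in the second. In both cases $N_e\le C\Gamma$.

### D. The closed loop

The controller runs epochs one after another, starting from any anchor in $\mathcal U$. We number all its queries consecutively. Query $u_k$ is applied to the plant on $[(k-1)H,kH)$, and its reply is
$$r_k=\operatorname{proj}_{\mathcal U}T\big(u_k,y(kH)\big),\qquad H=\tau\Big\lceil\frac{2\log(A\chi\ell K)}{\mu\tau}\Big\rceil. \tag{7}$$
The universal constant $A$ is fixed in Theorem 1. Note that $H\le C\bar\tau$.

**Remark 1.** Besides $T$, $\mathcal U$ and the measurements, the controller uses only the numbers $c_T,\chi,\ell,\mu$. It is centralized. It computes means of log-concave measures and solves convex programs. Such means can be approximated by sampling [18], [19], but we analyze the exact controller.

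## IV. Stability and Tracking Analysis

The first lemma says that a stage leaves no room for two well-separated explanations of its replies. It is the source of the factor $\sqrt n$.

**Lemma 1.** *Whatever the replies in a stage, any two admissible paths $p,p'$ satisfy $\min_k\|p_k-p'_k\|<40\delta$.*

*Proof.* See Appendix A.

The true target need not be admissible, since it may be too far away or too fast. Nevertheless, a certificate locates it.

**Lemma 2.** *Let (4) hold during a stage.*

*(i) If $\rho\ge\max\{2\max_k\|a_k-\hat u\|,\ 4\cdot10^5\,\Phi\}$, then the stage succeeds.*

*(ii) Every certificate $p$ satisfies $\|p_N-a_N\|\le81\delta+16200\,\Phi$.*

*Proof.* See Appendix B.

It follows that an epoch acts as a contraction with a constant factor.

**Lemma 3.** *There is a universal constant $C_0\ge1$ such that $N_e\le C_0\Gamma$ and the following holds. Let (4) hold during an epoch, and let $d=\|\hat u-a_1\|$. Then all its queries and its output satisfy*
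$$\|u_k-\hat u\|\le4d+C_0\Phi,\qquad \|\hat u^+-a_1\|\le\tfrac13d+C_0\Phi .$$

*Proof.* See Appendix C.

If (4) holds at all times, successive epochs satisfy $d^+\le d/3+2C_0\Phi$. Hence
$$\limsup_{k\to\infty}\|u_k-a_k\|\le C(\Gamma\sigma+\Delta). \tag{8}$$

In closed loop, $\Delta$ depends on the transients that the queries excite. We measure these by
$$E(t)=\ell_T\ell_g\|x(t)-x_{\rm ss}(u(t),w(t))\|,$$
and we write $e(t)=\|u(t)-u^*(w(t))\|$.

**Theorem 1.** *Let Assumptions 1–3 hold and set $A=10^4C_0^2$. For every $\tau>0$, every initial state and every disturbance, the controller of Section III gives*
$$e(t)+\frac{E(t)}{\chi\ell}\le C\Big[2^{-t/(N_eH)}\big(e(0)+E(0)\big)+\ell_*\bar\tau\,\Gamma z+K\omega(z)\Big]\qquad\forall t\ge0. \tag{9}$$

*Proof.* See Appendix D.

Thus the loop is ISS with respect to $\dot w$. The output error is also controlled, since $\|y-h(u^*(w),w)\|\le E/\ell_T+\ell_g\ell_xe$. Neither disturbance term in the bound on $e$ can be improved.

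**Theorem 2.** *Let $n\ge3$, $K\ge400$, $\chi\ge1$, $\ell\ge2$, $\beta\ge0$ and $\mu,\tau,\ell_*>0$. There is an instance of Assumptions 1–3 with these constants, with compact $\mathcal U$ and with $\omega(z)=\beta z$, on which every controller has tracking gain at least*
$$\big(\ell_*\bar\tau\,\Gamma+\beta K\big)/C .$$
*This includes controllers designed with full knowledge of the instance. Its GE is the optimality condition of a strongly convex quadratic program.*

*Proof.* See Appendix E.

Together, the two theorems give the main result.

**Corollary 1.** *For parameters as in Theorem 2, the best tracking gain that can be guaranteed under Assumptions 1–3 is, up to universal factors,*
$$\boxed{\ \ell_*\Big(\tau+\frac{\log(\chi\ell K)}{\mu}\Big)\min\big\{K,\sqrt{nK}\big\}+\beta K\ } \tag{10}$$

**Remark 2.** The first term of (10) comes from the motion of the solution. It changes regime when the number of inputs equals $K$. Below this threshold, direct implementation of the algorithm loses a factor of order at least $(\tau/\bar\tau)\sqrt{K/n}$ in this term. The second term comes from plant lag, and no controller reduces it.

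**Remark 3.** As in [1], the assumptions restrict how fast the solution moves, but not how fast the rest of the steady-state map varies with $w$. The lower bound uses this freedom, so narrower classes of problems may admit smaller gains. The universal constants in our proofs are large and have not been optimized. Formula (10) is a scaling law and not a tuning rule.

## V. Examples

### A. Time-varying convex optimization

At each step a deterministic algorithm chooses $u_k\in\mathbb R^n$ and observes $\nabla\varphi_k(u_k)$. Each $\varphi_k$ is $m$-strongly convex and has an $L$-Lipschitz gradient. Its minimizer $a_k$ satisfies $\|a_{k+1}-a_k\|\le\sigma$. Let $\kappa=L/m$.

**Corollary 2.** *For $n\ge3$ and $\kappa\ge800$, the minimax value of $\limsup_k\|u_k-a_k\|$ is $\sigma\min\{\kappa,\sqrt{n\kappa}\}$, up to universal factors.*

*Proof.* The reply $r_k=u_k-\frac2{L+m}\nabla\varphi_k(u_k)$ satisfies (4) with $\Delta=0$ and $K=(\kappa+1)/2$. So (8) gives the upper bound. The lower bound is proved at the end of Appendix E. $\blacksquare$

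The orders $\sqrt\kappa\,\sigma$ and $\kappa\sigma$ that appear in [8] are therefore the two ends of one formula. When only the current cost can be queried, the first is optimal in fixed dimension and the second is optimal for $n\ge\kappa$.

### B. Nash equilibrium seeking

Let the steady-state pseudo-gradient of a game be $m$-strongly monotone and $L$-Lipschitz, and again let $\kappa=L/m$. Projected pseudo-gradient play with step $m/L^2$ has $c_T=\sqrt{1-\kappa^{-2}}$, so $\kappa^2\le K\le2\kappa^2$. The motion of the equilibrium contributes at least a multiple of $\ell_*\tau\kappa^2$ to the gain bound in [1]. In Theorem 1 it contributes at most $C\ell_*\bar\tau\sqrt n\,\kappa$.

### C. Algorithms without a linear rate

Averaged operators often satisfy only a decrease condition of the form
$$\|r_k-a_k\|^2\le\|u_k-a_k\|^2-\psi(\|u_k-a_k\|)^2, \tag{11}$$
see [2, Prop. 1]. In this case the improvement is in the exponent of the tracking error.

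**Corollary 3.** *Let (11) hold with $\psi\ge0$ and $\psi(r)/r$ nondecreasing. Let the targets move by at most a known $\sigma>0$ per step, and let $R$ satisfy $\psi(R)=\sqrt n\,\sigma\le R$. Then epochs run with $K=2R^2/\psi(R)^2$ give $\limsup_k\|u_k-a_k\|\le CR$.*

*Proof.* If $\|u_k-a_k\|\ge R$, then (11) gives contraction by the factor $\sqrt{1-2/K}\le1-1/K$. Otherwise it gives $\|r_k-a_k\|\le\|u_k-a_k\|\le R$. In both cases (4) holds with $\Delta=R$. Since $\Gamma\sigma\le\sqrt2R$, the claim follows from (8). $\blacksquare$

For $\psi(r)=r^p$ with $p>1$ and fixed $n$, the error is $O(\sigma^{1/p})$. The plain iteration can trail a uniformly moving target at the distance where $\psi(r)^2\approx2r\sigma$, which is of order $\sigma^{1/(2p-1)}$.

## VI. Conclusion

We determined the optimal tracking gain of deterministic sampled-data FES, up to universal factors, under the hypotheses with which the framework was introduced. When the number of inputs is small compared with $K$, the gain due to the motion of the solution grows like $\sqrt{nK}$ instead of $K$. Open questions include attaining this gain with inexpensive or distributed updates, treating non-Euclidean contractions, and finding the optimal expected error of randomized controllers.

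## Appendix

### A. Proof of Lemma 1

We use Grünbaum's inequality for log-concave laws [18]: *if $X$ has a log-concave density and $\lambda$ is a linear functional, then $\lambda(X)\le\mathbb E\lambda(X)$ with probability at least $1/e$.*

Suppose that $p,p'$ are admissible and that $\|p_k-p'_k\|\ge40\delta$ for all $k$. The replies are fixed throughout the proof, so $b_k$, $\theta_k$ and $L_k$ are deterministic. We derive incompatible bounds on $Z_{N+1}$, where
$$Z_k=\mathbb E_{\mathbb P}\exp\Big(-\sum_{j<k}L_j(X_j)\Big).$$

*Step 1: each query removes mass.* The measure that defines $b_k$ is log-concave. Under it, the event $\langle\theta_k,X_k-b_k\rangle\le0$ has probability at least $1/e$. On this event $L_k(X_k)\ge1$, and $L_k\ge0$ everywhere. Hence
$$Z_{k+1}/Z_k\le1-e^{-1}(1-e^{-1})<e^{-1/4}.$$
Since $Z_1=1$,
$$-\log Z_{N+1}>N/4. \tag{12}$$

*Step 2: consistent points incur a loss only near $b_k$.* Let $a\in D$ satisfy $q_k(a)\le\delta^2$. Put $\xi=a-b_k$, $r=r_k-b_k$ and $m=\max\{\|r\|,s\}$. The projection onto $D$ is nonexpansive, so $\|u_k-a\|\le\|\xi\|$. Therefore $\|r-\xi\|^2\le c_T\|\xi\|^2+s^2$. Expanding, and using $\|r\|^2\ge m^2-s^2$ and $s\le m$, we obtain
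$$2\langle r,\xi\rangle\ge m^2+\frac{\|\xi\|^2}{K}-2s^2\ge2m\Big(\frac{\|\xi\|}{\sqrt K}-s\Big).$$
Thus $\langle\theta_k,\xi\rangle\ge s(\|\xi\|/\delta-1)$, which gives
$$L_k(a)\le\big(2-\|a-b_k\|/\delta\big)_+ . \tag{13}$$

*Step 3: some admissible path has small loss.* The paths $p^t=(1-t)p+tp'$, $t\in[0,1]$, are admissible. For each $k$, projecting $b_k$ onto the line through $p_k$ and $p'_k$ gives a real number $t_k$ with $\|p^t_k-b_k\|\ge40\delta|t-t_k|$ for all $t$. By (13),
$$\int_0^1L_k(p_k^t)\,dt\le\int_{\mathbb R}(2-40|t|)_+\,dt=\frac1{10}.$$
Summing over $k$ shows that some admissible path $\bar p$ has $\sum_kL_k(\bar p_k)\le N/10$.

*Step 4: mass survives near that path.* Let $\varsigma=s/10$. By (6), $v=s/(200\sqrt n)$, so $20v^2=\varsigma^2/(20n)$. Let $\mathbb Q$ be the law of $X_k=\bar p_k+Y_k$, where
$$Y_1\sim\mathsf N(0,\varsigma^2I),\qquad Y_{k+1}=\Big(1-\frac1{20n}\Big)Y_k+\nu_k,$$
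and the $\nu_k\sim\mathsf N(0,20v^2I)$ are independent. By induction, each $Y_k$ is a centered Gaussian vector with covariance at most $\varsigma^2I$. Jensen's inequality gives
$$-\log Z_{N+1}\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\sum_k\mathbb E\,L_k(\bar p_k+Y_k). \tag{14}$$

We bound the relative entropy by the chain rule. Since $\rho^2/(n\varsigma^2)=10^8K/n$ and $\|\bar p_1-\hat u\|\le\rho$, the initial laws contribute
$$\frac n2\Big(\frac{n\varsigma^2}{\rho^2}-1+\frac{\|\bar p_1-\hat u\|^2}{\rho^2}+\log\frac{\rho^2}{n\varsigma^2}\Big)\le\frac n2\Big(20+\log\frac Kn\Big)\le\frac N{20}.$$
Each transition contributes
$$\frac{\mathbb E\big\|\bar p_{k+1}-\bar p_k-Y_k/(20n)\big\|^2}{40v^2}\le\frac{v^2+\varsigma^2/(400n)}{40v^2}=\frac1{20}.$$
Finally, $\|\theta_k\|\le1$ implies
$$\mathbb E\,L_k(\bar p_k+Y_k)\le L_k(\bar p_k)+\frac{\varsigma}{s\sqrt{2\pi}}\le L_k(\bar p_k)+\frac1{25}.$$
So the right side of (14) is at most $N\big(\frac1{20}+\frac1{20}+\frac1{10}+\frac1{25}\big)=0.24N$. This contradicts (12). $\blacksquare$

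### B. Proof of Lemma 2

(i) The hypothesis gives $\|a_k-\hat u\|\le\rho/2$, $\sigma\le v/2$ and $\Delta\le\delta$. So the true path is a certificate.

(ii) Let $d_0=\min_k\|a_k-p_k\|$. Since $N-1\le200\Gamma$,
$$\|a_k-p_k\|\le d_0+200\,\Gamma(\sigma+v/2)\qquad\text{for all }k. \tag{15}$$
Suppose that $d_0>\max\{80\delta,16000\,\Phi\}$. Put $t=40\delta/d_0<1/2$ and $p'=(1-t)p+ta$. We check that $p'$ is admissible.

First, $t\sigma\le\delta/(400\Gamma)=v/2$, so the steps of $p'$ have length at most $v$. Second, (15) gives
$$40\delta\le\|p'_k-p_k\|\le40\delta+200\,\Gamma v=41\delta .$$
Since $\mathcal U$ is convex and $\|p_k-\hat u\|\le\rho/2$, it follows that $p'_k\in D$. Third, by (5),
$$q_k(p'_k)\le\delta^2+t\big(\Delta^2-d_0^2/2\big)\le\delta^2 .$$

Thus $p$ and $p'$ contradict Lemma 1. Hence $d_0\le80\delta+16000\,\Phi$, and (15) with $k=N$ proves the claim. $\blacksquare$

### C. Proof of Lemma 3

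All targets of the epoch lie within $N_e\sigma\le C\Phi$ of $a_1$. During the plain steps, induction on (4) gives
$$\|r_k-a_k\|\le c_T^kd+\Delta+k\sigma,\qquad\text{and hence}\qquad\|r_k-\hat u\|\le2d+C\Phi. \tag{16}$$
If $n>K$, the lemma follows because $c_T^{\lceil2K\rceil}\le e^{-2}<1/3$.

Let $n\le K$. By Lemma 2(i), there is a universal $C_1$ such that any stage of the epoch with radius at least $\rho^*=2d+C_1\Phi$ succeeds. Therefore every stage that is run has radius
$$\rho\le\max\{M,2\rho^*\}\le4d+C\Phi .$$
Together with (16), this bounds all queries. If some stage succeeds, Lemma 2(ii) gives
$$\|\hat u^+-a_1\|\le0.081\rho+C\Phi\le d/3+C\Phi .$$

Otherwise $\hat u^+=\hat u$, and it suffices to show that $d\le C\Phi$. Suppose that $d>C_2\Phi$, where the universal constant $C_2$ is large enough to ensure
$$N_e\sigma\le d/10,\qquad\Delta\le d/10,\qquad\rho^*\le3d .$$
We claim that $M\ge nd/(10K)$. This is clear if $M\ge d/10$. If $M<d/10$, then $\|u_k-a_k\|\ge0.8d$ during the plain steps. The inequality $q_k(a_k)\le\Delta^2$ then gives
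$$\|u_k-a_k\|^2-\|r_k-a_k\|^2\ge\frac{\|u_k-a_k\|^2-\Delta^2}{K}\ge\frac{0.63\,d^2}{K}.$$
Place the origin at $\hat u=u_1$, recall that $u_{k+1}=r_k$, and sum by parts:
$$\frac{0.63\,nd^2}{K}\le-\|r_n\|^2+2\langle r_n,a_n\rangle-2\sum_{k=2}^n\langle u_k,a_k-a_{k-1}\rangle\le2M(1.1d+0.1d).$$
This proves the claim. It follows that $M>0$ and $2^JM\ge3d\ge\rho^*$. So some stage succeeds, which is a contradiction. $\blacksquare$

### D. Proof of Theorem 1

Set $a_k=u^*(w(kH))$, $\sigma=\ell_*Hz$ and $G=\Gamma\sigma+K\omega(z)$. With $u_0:=u_1$, let
$$E_k=\ell_T\ell_g\|x(kH)-x_{\rm ss}(u_k,w(kH))\|.$$
While the input is constant, $V(t)\le e^{-\mu(t-t_0)}V(t_0)+\sigma_c(z)/\mu$. In particular, solutions exist for all time. For $t_0=(k-1)H$ and $t\in[t_0,kH)$, we obtain
$$E(t)\le\chi e^{-\mu(t-t_0)/2}\big(E_{k-1}+\ell\|u_k-u_{k-1}\|\big)+\omega(z). \tag{17}$$
Letting $t\uparrow kH$ and using (7),
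$$KE_k\le\big(E_{k-1}+\|u_k-u_{k-1}\|\big)/A+K\omega(z). \tag{18}$$
Moreover, Assumptions 2 and 3 give $\|a_{k+1}-a_k\|\le\sigma$ and
$$\|r_k-a_k\|\le c_T\|u_k-a_k\|+E_k .$$

For epoch $i=0,1,\dots$, define three quantities:

- $d_i$, the distance from its anchor to its first target;
- $\Delta_i$, the maximum of $KE_k$ over its queries;
- $R_i$, the largest distance from its anchor to one of its queries or to its output.

Put $d_{-1}=R_{-1}=0$ and $\Delta_{-1}=E_0$. In epoch $i$, (4) holds with $\Delta=\Delta_i$. The controller does not use $\Delta$, so Lemma 3 applies with this realized value. It yields
$$R_i\le4d_i+C_0(\Gamma\sigma+\Delta_i),\qquad d_{i+1}\le\tfrac13d_i+2C_0(\Gamma\sigma+\Delta_i). \tag{19}$$

For a query $k$ of epoch $i$, we have $E_{k-1}\le\Delta_{i-1}+\Delta_i$ and $\|u_k-u_{k-1}\|\le2R_{i-1}+2R_i$. Then (18) and (19) give
$$\Delta_i\le\frac{8C_0}{A}\big(d_{i-1}+\Delta_{i-1}+d_i+\Delta_i\big)+G .$$
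Define $S_i=d_i+(d_{i-1}+\Delta_{i-1})/10$. Since $A=10^4C_0^2$, the last inequality implies
$$\Delta_i\le\frac{S_i}{60C_0}+2G .$$
Substituting into (19),
$$S_{i+1}\le\tfrac{13}{30}d_i+3C_0\Delta_i+2C_0G\le\tfrac12S_i+8C_0G .$$
Hence $S_i\le2^{-i}S_0+16C_0G$, where $S_0\le e(0)+E(0)+\sigma$.

The quantities $d_i$, $\Delta_{i-1}$, $\Delta_i$, $R_{i-1}$ and $R_i$ are all at most $C(S_i+G)$. For a time $t$ in epoch $i$, it follows that
$$e(t)\le R_i+d_i+N_e\sigma\le C(S_i+G).$$
By (17), also $E(t)\le C\chi\ell(S_i+G)$. Finally, $i\ge t/(N_eH)-1$ and $H\le C\bar\tau$, which gives (9). $\blacksquare$

### E. Proof of Theorem 2

We construct two disturbances that produce the same sampled outputs, while their solutions stay far apart.

*Step 1: the instance.* Let $\mathcal U$ be a ball centered at the origin, whose radius is the larger of the two values of $R$ chosen in Steps 4 and 5. The disturbance is
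$$w=(a/\ell_*,\ \epsilon S,\ \epsilon\xi,\ \zeta),\qquad\epsilon=\frac{\tau}{4\sqrt n}.$$
Here $a\in\mathcal U$, the matrix $S$ is symmetric with operator norm at most one, $\xi\in\mathbb B(0,1)\subset\mathbb R^n$, and $\zeta\in\mathbb B(0,1/\mu)\subset\mathbb R^2$. The resulting set $\mathcal W$ is compact and convex. With $\lambda=\beta\mu/\ell$, the plant has state $(x_1,x_2,x_3)\in\mathbb R^n\times\mathbb R\times\mathbb R^2$ and equations
$$\dot x_1=-\mu(x_1-u),\qquad\dot x_2=-\mu x_2+\chi\mu\|x_1-u\|,\qquad\dot x_3=-\mu(x_3-\lambda\zeta),$$
$$y=a+c_TS(x_1-a)+\Theta\,\xi,\qquad\Theta=\tfrac\ell2\big(x_2+\|x_3-\lambda\zeta\|\big).$$

Its steady state is $(u,0,\lambda\zeta)$, so $\ell_x=1$. The output is Lipschitz in the state with constant $\sqrt{1+\ell^2/2}\le\ell$, so we take $\ell_g=\ell$. By Young's inequality, the function
$$V=\chi^2\|x_1-u\|^2+x_2^2+\|x_3-\lambda\zeta\|^2$$
satisfies $\dot V\le-\mu V+\lambda^2\|\dot w\|^2/\mu$ for constant $u$. Its quadratic bounds hold with $\alpha_1=1$ and $\alpha_2=\chi^2$.

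Let $F(u,y)=u-y$, let $\mathcal B$ be the normal cone of $\mathcal U$, and let $T(u,y)=\operatorname{proj}_{\mathcal U}(y)$. Then (2) is the optimality condition for minimizing $\frac12(u-a)^\top(I-c_TS)(u-a)$ over $\mathcal U$. Hence $u^*(w)=a$. Assumptions 1–3 hold with the prescribed constants, $\ell_T=1$ and $\omega(z)=\beta z$.

*Step 2: outputs that can be produced.* Fix a state and a target with $\|a\|\le R$. Any $y$ with $\|y-a\|\le c_T\|x_1-a\|$ is produced by $\xi=0$ and a scaled reflection $S$. The following outputs are available.

**(O1)** $y=0$, if $\|x_1\|\ge3R$. Indeed, $\|a\|\le R\le c_T\|x_1-a\|$.

**(O2)** $y=x_1+\eta\theta$ with $\eta=6R/\sqrt K$, if $\|x_1\|<3R$ and $\theta$ is a unit vector with $\langle\theta,a-x_1\rangle\ge\eta$. Indeed, $\|x_1-a\|\le4R$, so
$$\|y-a\|^2\le\|x_1-a\|^2-\eta^2\le(1-2/K)\|x_1-a\|^2\le c_T^2\|x_1-a\|^2 .$$

**(O3)** $y=x_1$, if $\|x_1\|<3R$ and $\Theta\ge4R/K$. Take $S=I$ and $\xi=(x_1-a)/(K\Theta)$.

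*Step 3: the output sequence.* Set
$$m=\min\Big\{\Big\lfloor\frac{n-1}2\Big\rfloor,\Big\lfloor\frac K{400}\Big\rfloor\Big\},\qquad t_*=\frac1\mu\log\frac{\chi\ell\sqrt K}{2},\qquad j=1+\Big\lfloor\frac{t_*}{\tau}\Big\rfloor .$$
Then $m\ge\min\{n,K\}/800$ and $j\tau\ge\max\{\tau,t_*\}\ge\bar\tau/5$. From an orthonormal basis, select one vector $e_0$ and two further disjoint groups of $m$ vectors.

Divide the sampling instants into *slots* of $j$ consecutive instants, and the slots into *blocks* of $m$ consecutive slots. Blocks use the two groups alternately. The $i$-th slot of a block uses the $i$-th vector of its group.

Fix a controller, take $\zeta=0$, and start the plant at the origin. The state then depends only on past inputs, so we can prescribe the sampled outputs recursively. At the first instant $t_0$ of a slot, let $\theta$ be the vector of that slot, with its sign chosen so that $\langle\theta,x_1(t_0)\rangle\le0$. At each instant $t$ of the slot, prescribe
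$$y(t)=\begin{cases}0&\text{if }\|x_1(t)\|\ge3R,\\ x_1(t)+\eta\theta&\text{if }\|x_1(t)\|<3R\text{ and }\langle\theta,x_1(t)\rangle\le\eta,\\ x_1(t)&\text{otherwise.}\end{cases} \tag{20}$$
This determines the inputs, the states and the vectors $\theta$ for all time.

*Step 4: two disturbances that produce it.* Define a continuous path $p(t)$ in the span of the two groups. During a block, its component in the group being used is constant and equal to $2\eta\sum\theta$, where the sum runs over the slots of that block. Its other component moves linearly from its value in the preceding block to its value in the next block. In the first block this component is constant. Put
$$a^\pm(t)=p(t)\pm\tfrac R2e_0 .$$
Then $\|a^\pm\|^2\le R^2/4+8m\eta^2\le R^2$, because $m\le K/400$. Also,
$$\|\dot a^\pm\|\le\frac{4\eta\sqrt m}{mj\tau}=\frac{24R}{\sqrt{mK}\,j\tau}.$$
Choose $R=\ell_*\sqrt{mK}\,j\tau/24$, so that $\|\dot a^\pm\|\le\ell_*$.

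Every output in (20) can be produced for both targets. The first case is (O1). The second is (O2), since $\langle\theta,a^\pm\rangle=2\eta$ during the slot. In the third case, $x_1$ has moved by more than $\eta$ since $t_0$, and $t-t_0\le t_*$. Since $\dot x_2=-\mu x_2+\chi\|\dot x_1\|$ and $x_2\ge0$,
$$\Theta\ge\tfrac\ell2\chi e^{-\mu t_*}\eta=\frac{\eta}{\sqrt K}=\frac{6R}{K}.$$
So (O3) applies.

For each sign, interpolate the required pairs $(S,\xi)$ linearly between sampling instants. By the choice of $\epsilon$, the signal $(\epsilon S,\epsilon\xi)$ has speed at most one. This gives two disturbances with $z\le2$. By induction over the sampling instants, both generate the outputs (20), and hence the same input. Their solutions are at distance $R$ at all times. So $\limsup_te(t)\ge R/2$ for at least one of them, and the gain is at least
$$R/4\ge\ell_*\bar\tau\,\Gamma/C .$$

*Step 5: the lag term.* Now let $R=\beta K/12$, where we may assume $\beta>0$. Take the constant targets $a^\pm=\pm\frac R2e_0$ and $\zeta(t)=\mu^{-1}(\cos\mu t,\sin\mu t)$. Start $x_1$ and $x_2$ at zero, and $x_3$ on its periodic orbit. Then $\|x_3-\lambda\zeta\|=\lambda/(\sqrt2\mu)$ at all times, so
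$$\Theta\ge\frac{\beta}{2\sqrt2}\ge\frac{4R}{K}.$$
Prescribe $y=0$ when $\|x_1\|\ge3R$, and $y=x_1$ otherwise. By (O1) and (O3), both targets can produce these outputs, again with $z\le2$. So the gain is at least $R/4=\beta K/48$. Combining this with Step 4 proves the theorem. $\blacksquare$

*Lower bound in Corollary 2.* Repeat Steps 2–4 with $K=(\kappa+1)/2$, with $x_1$ replaced by the query $u_k$, and with $j=\tau=1$ and $\ell_*=\sigma$. Each slot is now a single instant, so the third case of (20) never occurs. Thus the prescribed outputs have the form $y_k=a_k^\pm+c_TS_k^\pm(u_k-a_k^\pm)$. Let $\bar L$ be the average of the strong convexity and smoothness constants, and set
$$\varphi_k^\pm(u)=\tfrac{\bar L}2(u-a_k^\pm)^\top(I-c_TS_k^\pm)(u-a_k^\pm).$$
Since $c_T=(\kappa-1)/(\kappa+1)$, both sequences of costs belong to the prescribed class. Both have gradient $\bar L(u_k-y_k)$ at every query. Their minimizers are at distance $R\ge\sigma\Gamma/C$, which proves the bound. $\blacksquare$
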